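# PITSTOP CONVERGES: A PROOF BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physics-informed training fits a model to the residuals of a differential equation. The PitStop method does so while blocking the gradient through the earlier state in each residual. Its updates are in general not the gradients of any loss, so their convergence needs an argument of its own. The paper that introduced PitStop gives a convergence criterion valid for all linear features, and proves it through a block Gershgorin theorem and two notions of positive definiteness for non-symmetric matrices. We prove the full criterion by comparing the lengths of two vectors and completing a square. The only outside result needed beyond basic linear algebra is Banach's fixed point theorem. The same computation supplies an explicit learning rate and convergence rate, and it extends to schemes that the criterion excludes.

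## 1 INTRODUCTION

Physics-informed models learn from governing equations in place of solution data (Raissi et al., 2017), but their losses are often hard to optimize (Krishnapriyan et al., 2021). The paper *PitStop: Physics-Informed Training with Gradient Stopping*, cited below as [PS], responds by treating the earlier state in each time step as a fixed target for the later one.

This gives up the descent property that makes gradient methods converge. The main guarantee of [PS], its Theorem 2, replaces that property: two inequalities involving only the time-stepping scheme and the weight of the initial condition ensure convergence, whatever the features and the time horizon.

The original proof writes the update with Kronecker products, forms a symmetric block-tridiagonal matrix, and locates its eigenvalues with the block Gershgorin theorem of Feingold & Varga (1962). It then transfers positivity to a non-symmetric matrix in parameter space, passes to the complex spectrum of that matrix, and takes the learning rate sufficiently small. None of these steps is needed. It suffices that the stopped part of the residual responds less to a change of parameters than the part that is kept.

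This note offers:

- A short, self-contained proof of the criterion under its original hypotheses (Theorem 1, proved in Appendix A.1).
- An explicit learning-rate bound, whose constant cannot be improved, and a convergence rate.
- An extension, from the same computation, to all schemes satisfying a basic energy stability condition (Theorem 2).

## 2 PROBLEM SETUP

**Model** We work in the linear setting of [PS, Section 4.1]. Matrices are real, $\dagger$ denotes the transpose, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Given parameters $\theta$, the model predicts the state $y_i=A_i\theta\in\mathbb R^d$ at each time index $i=0,\dots,n$. The feature matrix $A$ stacks the $A_i$, so that $\|Av\|^2=\sum_{i=0}^n\|A_iv\|^2$.

**Loss function** A time-stepping scheme is given by two $d\times d$ matrices, its implicit part $M$ and its explicit part $N$. For data $c_0,\dots,c_n$ and a weight $\alpha>0$, the residuals and the physics-informed loss are

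$$
R_0=y_0-c_0,\qquad R_i=My_i-Ny_{i-1}-c_i,\qquad L_{PI}=\alpha\|R_0\|^2+\sum_{i=1}^n\|R_i\|^2. \tag{1}
$$

**Rank** As in [PS, Section 4.2], $A$ has full column rank. This loses nothing. The updates below depend only on $A\theta$ and are orthogonal to $\ker A$, so for other $A$ the component of $\theta$ in $\ker A$ stays fixed and the results apply on the orthogonal complement.

## 3 METHOD

PitStop differentiates $L_{PI}/2$ while holding each term $Ny_{i-1}$ constant. With learning rate $\eta$, this gives the iteration [PS, Equations 10 and 22]

$$
\theta_{k+1}=\theta_k-\eta\,u(\theta_k),\qquad u=\alpha A_0^\dagger R_0+\sum_{i=1}^nA_i^\dagger M^\dagger R_i. \tag{2}
$$

In [PS], *PitStop converges* means that this map is contracting for sufficiently small $\eta>0$, so that the iterates tend to a unique fixed point from every starting point.

## 4 THEORY

### 4.1 THE KEPT AND STOPPED PARTS

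Define the kept part $J$ and the stopped part $S$ of the residual by

$$
Jv=(\sqrt\alpha\,A_0v,\;MA_1v,\;\dots,\;MA_nv),\qquad Sv=(0,\;NA_0v,\;\dots,\;NA_{n-1}v). \tag{3}
$$

With $c=(\sqrt\alpha\,c_0,c_1,\dots,c_n)$, we have $J\theta-S\theta-c=(\sqrt\alpha\,R_0,R_1,\dots,R_n)$. Applying $J^\dagger$ to this vector gives $u$. Hence (2) reads

$$
\theta_{k+1}=H\theta_k+\eta J^\dagger c,\qquad H=1-\eta J^\dagger(J-S). \tag{4}
$$

### 4.2 CONVERGENCE CRITERION

The following is Theorem 2 of [PS], with the learning rate and the contraction factor made explicit.

**Theorem 1: Convergence of PitStop for all features**

*Let $M$ be non-singular, and put $m=\sigma_{\min}(M^\dagger M)$ and $b=\sigma_{\max}(M^\dagger N)$. Suppose that $m>b$ and $\alpha>b$, and set $\delta=\min(\alpha,m)-b$. Then, for every $0<\eta\le\|J\|^{-2}$,*

$$
\|H\|^2\le 1-\eta\,\delta\,\sigma_{\min}(A)^2<1, \tag{5}
$$

*and PitStop converges to a unique fixed point from every starting point.*

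To see why, consider two runs whose parameters differ by $v$. One step later they differ by $Hv$. Completing a square shows that their squared distance has dropped by at least $\eta(\|Jv\|^2-\|Sv\|^2)$. This expression contains no products of states at different times, so it can be bounded one state at a time. Per unit of squared length, each $A_iv$ contributes at least $\min(\alpha,m)$ to $\|Jv\|^2$ and at most $b$ to $\|Sv\|^2$.

The same reasoning works under weaker hypotheses. The next result is a by-product and is not used to prove Theorem 1.

**Theorem 2: Convergence for energy-stable schemes**

*Let $M$ be non-singular, let $\|Nx\|\le\|Mx\|$ for all $x$, and let $\alpha\ge\|N\|^2$. Then, for every $0<\eta<\|J\|^{-2}$, we have $\|H\|<1$, and PitStop converges to a unique fixed point from every starting point.*

### 4.3 CONVERGENCE RATE

Write $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$ and let $\theta^*$ be the fixed point. By (3), $\|J\|^2\le\max(\alpha,\|M\|^2)\,\|A\|^2$. Under the hypotheses of Theorem 1, the choice $\eta=\|J\|^{-2}$ therefore gives

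$$
\|\theta_k-\theta^*\|^2\le\left(1-\frac{\delta}{\max(\alpha,\|M\|^2)\,\kappa^2}\right)^{k}\|\theta_0-\theta^*\|^2. \tag{6}
$$

The time horizon enters this factor only through $\kappa$. The learning rate does not involve $N$ and need not shrink as the margin $\delta$ closes.

## 5 EXAMPLES

**Scalar example** The bound on the learning rate cannot be replaced by $C\|J\|^{-2}$ for any constant $C>1$. Take $d=1$, $M=\alpha=1$, $N=\gamma\in(0,1)$, and a single feature $A_i=(-1)^i$. The hypotheses of Theorem 1 hold, with $J^\dagger J=n+1$ and $J^\dagger S=-n\gamma$. For $\eta=C\|J\|^{-2}$,

$$
H=1-C\left(1+\frac{n\gamma}{n+1}\right).
$$

This is below $-1$ when $n$ is large and $\gamma$ is close to $1$. The iteration then diverges from every point other than the fixed point.

**Dissipative equations** Consider $\partial_ty=Py$ with $\langle x,Px\rangle\le0$ for all $x$, and any time step $\tau>0$. Implicit Euler has $M=1-\tau P$ and $N=1$, so $\|Mx\|\ge\|x\|=\|Nx\|$. Theorem 2 gives convergence for all features whenever $\alpha\ge1$. This covers the standard discretization of the periodic heat equation, where $m=1$ and $b=1+\tau\|P\|$, so that the original criterion fails for every $\tau$.

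## 6 RELATED WORK

The method and the criterion are due to [PS], whose proof is the only earlier one we know. It builds on convergence proofs for temporal-difference (TD) learning (Sutton, 1988; Tsitsiklis & Van Roy, 1997; Schnell et al., 2025).

One could also adapt the short analysis of deterministic TD by Bhandari et al. (2018). For $K=J^\dagger(J-S)$, that route bounds $\langle v,Kv\rangle$ from below by estimating the cross terms between consecutive states, bounds $\|Kv\|^2$ from above, and balances the two with a learning rate proportional to the margin. Completing the square removes the cross terms exactly and leaves nothing to balance.

The device itself is classical. Inequality (9) below is a batch form of the energy inequality for the least-mean-squares rule (Hassibi et al., 1996; Sayed & Rupp, 1996; see also Cesa-Bianchi et al., 1996), with the stopped part in the role of the noise. Related squared-distance arguments for TD appear in Schapire & Warmuth (1996) and Telgarsky (2022). TD learning rates that do not vanish with the margin were obtained by Lakshminarayanan & Szepesvári (2018) and sharpened by Kobeissi & Berthier (2026). Asadi et al. (2023) explain TD convergence as a competition between fitting a target and moving it, which is also the intuition here. Our contribution is to show that the hypotheses of [PS] give, in one line, the length comparison that the classical inequality requires.

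Other recent convergence results for gradient stopping concern different settings: Poisson solvers (Zeng et al., 2026) and flow maps (Shen et al., 2026).

## 7 CONCLUSION

The convergence criterion for PitStop follows from two elementary facts. Its hypotheses make the stopped part of the residual shorter than the kept part, and each step reduces squared distances by at least $\eta$ times the difference of their squared lengths. As in [PS], the result concerns linear models and linear schemes. Nonlinear function approximation, where $J$ changes during training, is not covered.

## REFERENCES

[PS] *PitStop: Physics-Informed Training with Gradient Stopping.* Manuscript.

K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor. TD convergence: An optimization perspective. arXiv:2306.17750, 2023.

J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018. arXiv:1806.02450.

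N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 7, 1996.

D. G. Feingold and R. S. Varga. Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem. *Pacific J. Math.*, 12, 1962.

B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44, 1996.

Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, and M. W. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.

C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.

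M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics informed deep learning (Part I). arXiv:1711.10561, 2017.

A. H. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. *IEEE Trans. Signal Processing*, 44, 1996.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

P. Schnell, L. Guastoni, and N. Thuerey. Temporal difference learning: Why it can be fast and how it will be faster. *ICLR*, 2025.

M. W. Shen, M. Goldstein, Z. Wang, A. Puli, and R. Ranganath. How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222, 2026.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. arXiv:2202.06915, 2022.

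J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42, 1997.

B. Zeng, R. Zhang, R. Mao, M. Yan, X. Bai, Y. Liu, Z. X. Chen, and H. Sun. NPSolver: Neural Poisson solver with iterative physics supervision. arXiv:2605.25786, 2026.

# Appendix

## A MATHEMATICAL PROOFS

### A.1 THEOREM 1

**Statement**

*Let $M$ be non-singular, $m=\sigma_{\min}(M^\dagger M)$, $b=\sigma_{\max}(M^\dagger N)$, and $\delta=\min(\alpha,m)-b>0$. For $0<\eta\le\|J\|^{-2}$, we have $\|H\|^2\le1-\eta\delta\,\sigma_{\min}(A)^2<1$, and PitStop converges to a unique fixed point from every starting point.*

**Proof**

The square matrices $M$ and $M^\dagger$ both have smallest singular value $\sqrt m>0$. Since $b<m$, every $x$ satisfies

$$
\|Nx\|^2\le\frac{\|M^\dagger Nx\|^2}{m}\le\frac{b^2}{m}\|x\|^2\le b\|x\|^2. \tag{7}
$$

Summing over the blocks in (3) gives, for every $v$,

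$$
\|Jv\|^2-\|Sv\|^2\ge\min(\alpha,m)\|Av\|^2-b\|Av\|^2=\delta\|Av\|^2. \tag{8}
$$

Put $r=Jv-Sv$, so that $Hv=v-\eta J^\dagger r$. The bound on $\eta$ gives $\eta^2\|J^\dagger r\|^2\le\eta\|r\|^2$. Expanding, and completing the square with $Jv-r=Sv$, we obtain

$$
\|Hv\|^2\le\|v\|^2-2\eta\langle Jv,r\rangle+\eta\|r\|^2=\|v\|^2-\eta\left(\|Jv\|^2-\|Sv\|^2\right). \tag{9}
$$

By (8) and (9), $\|H\|^2\le1-\eta\delta\,\sigma_{\min}(A)^2$, which is less than $1$ because $A$ has full column rank. The update (4) is thus a contraction of Euclidean space. By Banach's theorem, it has a unique fixed point, to which every orbit converges. $\square$

### A.2 THEOREM 2

**Statement**

*Let $M$ be non-singular, $\|Nx\|\le\|Mx\|$ for all $x$, and $\alpha\ge\|N\|^2$. For $0<\eta<\|J\|^{-2}$, we have $\|H\|<1$, and PitStop converges to a unique fixed point from every starting point.*

**Proof**

Number the blocks in (3) from $0$ to $n$, and let $v\ne0$. By hypothesis, block $i+1$ of $Sv$ is no longer than block $i$ of $Jv$ for $0\le i<n$. Hence $\|Sv\|\le\|Jv\|$.

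Let $i$ be the first index with $A_iv\ne0$. Block $i$ of $Sv$ vanishes. Block $i$ of $Jv$ does not, since $\alpha>0$ and $M$ is non-singular. So $r=Jv-Sv\neq0$.

The derivation of (9) used only the bound on $\eta$, and the inequality is strict when $r\ne0$ and $\eta<\|J\|^{-2}$. Therefore $\|Hv\|<\|v\|$. Taking the maximum over the compact unit sphere gives $\|H\|<1$, and Banach's theorem applies as before. $\square$
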